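# The Worst-Case Critical Mass for Erasing Signals with Multiple Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In Algorithmic Collective Action (ACA), groups of users edit their data to steer a classifier. Battiloro et al. bounded the success of several collectives that plant signals, under an egalitarian and a mass-weighted metric. They asked about critical masses and about collectives that erase signals. We determine how far guarantees of their kind extend to erasure.

Consider $M\ge2$ erasing collectives, $K$ labels, and signals of sensitivity at most $\tau$. The target success is $1-\delta$, with $\delta$ below an absolute constant. The firm's classifier is pointwise near-optimal for the population distribution, and the collectives know the instance and may coordinate. We find the worst-case total critical mass up to absolute constant factors. For a Bayes classifier, editable labels and sufficiently small $\tau$, it is of order $(\tau/\delta)\log K$ for the weighted metric. For the egalitarian metric it is of order

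$$
\frac{\tau}{\delta}\Big[\log K+n\log\big(1+\min\{K,\log_n M\}\big)\Big],\qquad n=\min\{M,1/\delta\}.
$$

Thus the egalitarian cost grows linearly in $M$, then like $\log\log M$, and then stops growing. If labels cannot be edited and one unused feature value is available, both rates are multiplied by $K$. The lower bounds hold against every strategy of the respective type.

## 1 Introduction

A learning system depends on its users' data, and this gives users some control over it. Algorithmic Collective Action (ACA) measures that control as a function of the number of participants [11]. Two goals have been studied from the start. A collective *plants* a signal when it ties a feature pattern to a label of its choice. It *erases* a signal when it makes the predictions ignore some information.

Battiloro et al. [3] introduced a model in which many collectives act on one classifier. They evaluate the ensemble by its least successful member or by a mass-weighted average. For planting, they bound each collective's failure by a difficulty term and a competition term, both divided by that collective's own mass. Their global bounds then follow by aggregation. They leave open the critical mass, the erasure objective, and ensembles with mixed objectives.

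This work asks whether such a collective-by-collective analysis can be carried over to erasure, and what the best guarantee is if it cannot. Planting collectives can occupy separate rare regions of the feature space. Erasing collectives all constrain the classifier on typical points, so a decision boundary that suits one of them may be the worst choice for another. We show that this changes the form of the answer and separates the two global metrics.

**Related Works.** Hardt et al. [11] defined erasure and its sensitivity parameter $\tau$. Against a Bayes classifier, their strategy gives a single collective of mass $\alpha$ success at least $1-2\tau(1-\alpha)/\alpha$, for any number of labels. Gauthier et al. [10] gave finite-sample guarantees for one collective. Karan et al. studied two collectives experimentally [12] and proved planting bounds for several data sources [13]. The statistical sequel [4] to [3] treats planting and unplanting, where the goal is to obtain or avoid a fixed label. We know of no earlier bounds for simultaneous erasure.

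Our tools come from graph partitioning. We use region growing [9, 15], balls with random geometric or exponential radii [2, 16], and expanders as hard instances [15]. Rounding label scores by random thresholds appears in [7, 14], and a logarithmic trade-off between approximation and smoothness for soft-max functions appears in [8]. Our weighted rate adapts these known ideas.

The main technical contribution is the egalitarian rate. Decompositions that serve several edge classes at once [1, 5] multiply the loss by the number of classes. That argument, together with standard padding, would give a factor $n\log K$ here. We replace it by $\log K+n\log(1+\min\{K,\log_nM\})$ and show that this is optimal.

**Contribution.** We prove matching upper and lower bounds, up to absolute constants, on the worst-case critical mass of $M\ge2$ informed and coordinated erasing collectives. They cover both global metrics and both editing regimes of [3], for every failure level below an absolute constant. The feature-only upper bound uses one spare feature value.

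As a consequence, no strategies guarantee each collective $c$ a failure of $O(\tau/\alpha_c)$ uniformly in the number of labels, even for two collectives. We also show that the strategy of [11] can fail for everyone when three or more collectives use it together. Finally, we show that our feature-label strategy can run alongside the planting strategy of [3].

## 2 Algorithmic Collective Action with Multiple Collectives

We use the model of [3]. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Data Space and Population.** The feature space $X$ is finite and the label space is $Y=[K]$. The base distribution $P_0$ on $X\times Y$ has feature marginal $\mu$ with support $X_0$. For $x\in X_0$ we write $\eta_y(x)=P_0(y\mid x)$. We assume that there is a value $x_\perp\in X\setminus X_0$. Only the feature-only upper bound uses it.

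**Collectives, Strategies, and Masses.** Collective $c\in[M]$ has mass $\alpha_c>0$, and $\bar\alpha=\sum_c\alpha_c<1$. Its unedited data have law $P_0$. It applies a possibly randomized map $h_c:X\times Y\to X\times Y$, which produces a law $P_c$. In the *feature-label* regime every map is allowed. In the *feature-only* regime the map must preserve the label.

**Mixture Distribution.** The firm observes

$$
P=(1-\bar\alpha)P_0+\bar\alpha Q,\qquad Q=\frac1{\bar\alpha}\sum_c\alpha_cP_c .
$$

**Per-collective and Global Success.** Given per-collective successes $S_c$, the egalitarian and weighted metrics are

$$
S_{\min}=\min_c S_c,\qquad S_{\mathrm w}=\frac1{\bar\alpha}\sum_c\alpha_cS_c .
$$

The subscript $\bullet$ stands for either one.

## 3 Erasing Signals with Multiple Collectives in Classification

**$\varepsilon$-suboptimal Classifier** [3, 11]. A classifier $m:X\to Y$ is $\varepsilon$-suboptimal if, whenever $P(x)>0$, the label $m(x)$ is a mode of some distribution within total variation distance $\varepsilon$ of $P(\cdot\mid x)$. A Bayes classifier is the case $\varepsilon=0$.

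**Erasing Signals** [11]. Collective $c$ has a map $g_c:X_0\to X_0$ that removes the information it objects to. Its success is

$$
S_c=S_c(m)=\Pr_{x\sim\mu}\big[m(x)=m(g_c(x))\big].
$$

An instance $(X,P_0,g_1,\dots,g_M)$ is *$\tau$-sensitive* if

$$
\mathbb E_{x\sim\mu}\max_y\big|\eta_y(x)-\eta_y(g_c(x))\big|\le\tau\qquad\text{for every }c .
$$

**Suboptimality Gap.** Put $\Delta_y(x)=\max_z\eta_z(x)-\eta_y(x)$. A labeling $f:X_0\to Y$ has *gap at most $D$* if $\Delta_{f(x)}(x)\le D$ for all $x\in X_0$.

**Critical Mass.** Fix $M,K,\tau,\varepsilon,\delta$. Call $a\in(0,1]$ *sufficient* if the following holds for every $\tau$-sensitive instance and all masses with $a\le\bar\alpha<1$: some strategies ensure $S_\bullet\ge1-\delta$ for every $\varepsilon$-suboptimal classifier. The strategies may depend on the whole instance. The critical mass is the infimum of the sufficient values. We denote it by $\alpha^{\mathrm{FL}}_\bullet$ or $\alpha^{\mathrm F}_\bullet$, according to the regime.

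In [3], each collective runs the strategy that it would use alone. For erasure, that strategy is [11]

$$
h_c(x,y)=\big(x,\ \arg\max_z\eta_z(g_c(x))\big).\tag{1}
$$

It gives no guarantee when several collectives use it.

**Proposition 1.** *Let $M\ge3$, $0<\tau<1/3$ and $0<\zeta<1$. There is a $\tau$-sensitive binary instance, in which each collective erases a different bit, with the following property. If the masses are equal, $\bar\alpha\ge3\tau$, and all collectives use (1), then the Bayes classifier has $S_c\le\zeta$ for every $c$.*

**Proof.** See Appendix A.

We now state the optimal guarantees. Let $M,K\ge2$, $0<\tau\le1$, $0\le\varepsilon<1/2$ and $0<\delta\le\delta_0$, where $\delta_0$ is an absolute constant fixed in Appendix A.3. For integers $k\ge2$, define

$$
n=\min\{M,1/\delta\},\qquad
\Phi_{\mathrm w}(k)=\log k,\qquad
\Phi_{\min}(k)=\log k+n\log\big(1+\min\{k,\log_nM\}\big).\tag{2}
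$$

**Feature-label Erasure Strategy.** The collectives agree on one labeling $f:X_0\to Y$ and all use

$$
h_c(x,y)=(x,f(x)).\tag{3}
$$

**Theorem 1.** *For parameters in the above range and either global metric,*

$$
\alpha^{\mathrm{FL}}_\bullet\ \asymp\ \varepsilon+\max_{2\le k\le K}\ \min\Big\{\frac\tau\delta\,\Phi_\bullet(k),\ \frac1k\Big\}.
$$

*In particular, $\alpha^{\mathrm{FL}}_\bullet\asymp\varepsilon+(\tau/\delta)\Phi_\bullet(K)$ when $(\tau/\delta)\Phi_\bullet(K)\le1/K$. Strategy (3), for a suitable $f$, attains the upper bound. The lower bound holds already for equal masses and idempotent maps $g_c$.*

**Proof.** See Appendix A.

**Feature-only Erasure Strategy.** Members whose label disagrees with $f$ move to the spare feature value. This device was used for planting in [10]. Formally,

$$
h_c(x,y)=\begin{cases}(x,y),&y=f(x),\\ (x_\perp,y),&\text{otherwise.}\end{cases}\tag{4}
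$$

**Theorem 2.** *For parameters in the above range and either global metric,*

$$
\alpha^{\mathrm F}_\bullet\ \asymp\ \min\Big\{1,\ K\Big(\varepsilon+\frac\tau\delta\,\Phi_\bullet(K)\Big)\Big\}.
$$

*Strategy (4), for a suitable $f$, attains the upper bound. It needs the spare value $x_\perp$ but no positivity assumption on $P_0$. The lower bound holds already for equal masses and idempotent maps $g_c$.*

**Proof.** See Appendix A.

Both upper bounds come from the following rounding result, which supplies $f$.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $M,k\ge2$ and $0<\delta\le1/2$. Let $d_y:X_0\to[0,\infty)$ be finitely many functions with $\min_yd_y(x)=0$ for all $x$. Assume that:*

1. *for each $c\in[M]$, the function $\ell_c(x)=\max_y|d_y(x)-d_y(g_c(x))|$ has $\mu$-mean at most $\delta$;*
2. *each $x$ has at most $k$ indices $y$ with $d_y(x)\le C_0\Phi_\bullet(k)$.*

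*Then some labeling $f$ satisfies $d_{f(x)}(x)\le C_0\Phi_\bullet(k)$ for all $x$, and $S_\bullet(f)\ge1-23\delta$.*

**Proof.** See Appendix A.

**Discussion.** Take $\varepsilon=0$ and $(\tau/\delta)\Phi_{\min}(K)\le1/K$. In the feature-label regime, the weighted critical mass is of order $(\tau/\delta)\log K$ for every $M\ge2$. The egalitarian critical mass has three ranges.

| Number of collectives | Order of $\alpha^{\mathrm{FL}}_{\min}$ |
|---|---|
| $2\le M\le 1/\delta$ | $\dfrac\tau\delta\,(\log K+M)$ |
| $1/\delta\le M\le\delta^{-K}$ | $\dfrac\tau\delta\log K+\dfrac{\tau}{\delta^2}\log\Big(1+\dfrac{\log M}{\log(1/\delta)}\Big)$ |
| $M\ge\delta^{-K}$ | $\dfrac{\tau}{\delta^2}\log K$ |

The hard instances explain each factor.

**(Label Geometry)** Two erasure maps can together encode an expander. Every labeling that is cheap to enforce cuts a constant fraction of its edges. This gives $\log K$.

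**(Boundary Position)** Each edge can be stretched into a path with order $n$ possible positions for the decision boundary, every one of which harms some collective. This gives $n$.

**(Covering)** On a graph of size $k$, covering all combinations of positions takes $n^{O(k)}$ collectives. Hence $M$ collectives cover an expander of size about $\log_nM$. The logarithm of that size gives the iterated logarithm.

The first corollary rules out a general erasure bound in the form of the planting bounds of [3].

**Corollary 1.** *There is no absolute constant $C$ such that, for all $K$ and $\tau$ and every $\tau$-sensitive instance, two collectives of any equal mass can ensure $S_c\ge1-C\tau/\alpha_c$ for $c=1,2$ against a Bayes classifier.*

The second concerns mixed objectives. Add planting collectives, indexed by $j$, of total mass $\alpha'<1-\bar\alpha$. As in [3], planter $j$ uses $h_j(x,y)=(g_j(x),y_j^*)$ and has success $S_j=\Pr_\mu[m(g_j(x))=y_j^*]$. Its signal set $X_j^*=g_j(X_0)\subseteq X$ satisfies $\mu(X_j^*)\le\xi_j$, and $P_i(X_j^*\times Y)\le\xi$ for every other planter $i$. Let $\beta_j$ be the mass of the other planters with target $y_j^*$, and let $X^*=\bigcup_jX_j^*$.

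**Corollary 2.** *Suppose the erasers use (3) with a labeling of gap at most $D$, and their total mass satisfies $\bar\alpha>D+2\varepsilon$. For every $\varepsilon$-suboptimal classifier, every eraser $c$ and every planter $j$,*

$$
S_c\ge S_c(f)-\mu(X^*)-\mu\big(g_c^{-1}(X^*)\big),\qquad
S_j\ge1-\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\frac{\xi_j(1-\alpha')+\xi(\alpha'-\alpha_j-\beta_j)}{\alpha_j}.
$$

The second inequality is the bound of [3, Theorem 1] with its suboptimality gap set to $1$. The erasers add no competition term to it.

**On Critical Masses and Alignment.** Erasers have no target labels, so they align by agreeing on $f$. Proposition 1 shows that extra mass does not rescue the separate use of (1). The agreement need not always reveal what each collective is erasing. When $M\ge23/\delta$, our egalitarian construction uses only $P_0$, the numerical parameters and a shared random seed, and it succeeds with probability at least $3/4$. In this range, knowing the other collectives' maps improves the worst-case critical mass by at most a constant factor.

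## 4 A Use Case in Climate Adaptation

In the example of [3], a city recommends neighborhood interventions with a text classifier on $X=2^V$, where $V$ is a vocabulary. Suppose each association wants the recommendation to ignore a list of words $V_c$. One list might concern rental status, another the language of a complaint, and another property values. Then $g_c(x)=x\setminus V_c$.

In this idealized model, Theorem 1 bounds the participation needed for high average success independently of the number of associations. Protecting every association can cost a further factor of order $1/\delta$. If the city locks the label field, Theorem 2 applies.

Restricting to word deletions does not improve the worst case. Appendix A.5 realizes our lower bounds with such maps, using overlapping word lists. We make no claim that real records resemble these instances.

## 5 Future Directions

On the theoretical side, we have not optimized the constants or treated failure levels above $\delta_0$. Better rates may hold for independent features and disjoint word lists. Corollary 2 is only a sufficient condition, and the optimal trade-off in mixed ensembles remains open.

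On the applied side, our strategies use the exact base distribution. A finite-sample version in the spirit of [4, 10] would be needed before they could be tested on trained models.

## 6 Conclusion

For informed and coordinated collectives in the model of [3], and failure levels below an absolute constant, we determined the worst-case critical mass for erasure up to constant factors. It is not the sum of the single-collective requirements. Two collectives can need a factor of order $\log K$ more than that sum, while a large ensemble can need far less. The choice of global metric decides whether the number of collectives matters at all.

## Appendix A: Proofs

### A.1 Preliminaries and Proposition 1

**Lemma 1** (cf. [3, Lemma 1]). *If $P(y\mid x)>P(z\mid x)+2\varepsilon$ for all $z\ne y$, then every $\varepsilon$-suboptimal classifier has $m(x)=y$.*

*Proof.* A perturbation of total variation at most $\varepsilon$ changes each probability by at most $\varepsilon$. So $y$ remains the only mode. ∎

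**Lemma 2.** *Let $m$ be a Bayes classifier for $P$, and let $Q(y)$ be the label marginal of $Q$. For every $y$,*

$$
(1-\bar\alpha)\sum_{x\in X_0:\,m(x)=y}\mu(x)\Delta_y(x)\le\bar\alpha\,Q(y).
$$

*Proof.* Suppose $m(x)=y$, and let $z$ maximize $\eta_z(x)$. Then

$$
(1-\bar\alpha)\mu(x)\eta_y(x)+\bar\alpha Q(x,y)=P(x,y)\ge P(x,z)\ge(1-\bar\alpha)\mu(x)\eta_z(x).
$$

Rearrange and sum over these $x$. ∎

**Proof of Proposition 1.** Take $X_0=\{0,1\}^M$ with $\mu(\mathbf 1)=1-\zeta$, and name the labels $\pm1$. Let $g_c$ set bit $c$ to zero. Let $\chi(x)$ be $+1$ if $x$ has an even number of zeros and $-1$ otherwise. Put $\eta_{+1}=(1+\tau\chi)/2$. This instance is $\tau$-sensitive. Under (1),

$$
\mathbb E_P[y\mid x]=(1-\bar\alpha)\tau\chi(x)+\frac{\bar\alpha}{M}\sum_j\chi(g_j(x)).
$$

At $\mathbf 1$ this equals $(1-\bar\alpha)\tau-\bar\alpha<0$. At $g_c(\mathbf 1)$ it equals $-(1-\bar\alpha)\tau+\bar\alpha(M-2)/M>0$. Hence $m(\mathbf 1)\ne m(g_c(\mathbf 1))$ for every $c$. ∎

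### A.2 Proof of Theorem 3

We build $f$ by a sequence of cuts. Let $U$ be the current set of unlabeled points, initially $X_0$. The *cut* $(y,t)$ assigns label $y$ to every $x\in U$ with $d_y(x)\le t$. All radii used below are at most an absolute constant times $\Phi_\bullet(k)$, and this fixes $C_0$.

**Pairs.** A *$c$-pair* is a pair $(x,g_c(x))$ with $\ell_c(x)\le1$. Its weight is $\mu(x)$, and it is *alive* while both its points lie in $U$. Let $z_{c,y}(t)$ be the total weight of the alive $c$-pairs with

$$
\min\{d_y(x),d_y(g_c(x))\}\le t<\max\{d_y(x),d_y(g_c(x))\}.
$$

By Markov's inequality, $\mu\{\ell_c>1\}\le\delta$. A pair that ends with two different labels is separated by the first cut that touches it. Therefore

$$
1-S_c(f)\le\delta+\sum_{\text{cuts }(y,t)}z_{c,y}(t),\tag{A1}
$$

where each term is evaluated just before its cut. We call the term the *cost* of the cut to $c$.

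**Balls and shells.** Put $\ell=\min\{1,\max_c\ell_c\}$ if $M<1/\delta$, and $\ell\equiv1$ otherwise. In both cases $\mathbb E_\mu\ell\le n\delta$, and $\ell_c(x)\le\ell(x)$ whenever $\ell_c(x)\le1$. The measure $\nu(x)=\mu(x)\ell(x)/(n\delta)$ has total mass at most $1$. Define

$$
b_y(t)=\nu\{x\in U:d_y(x)\le t\},\qquad
\sigma_y(t)=\mu\{x\in U:d_y(x)-\ell(x)\le t<d_y(x)+\ell(x)\}.
$$

Both decrease as $U$ shrinks, and $z_{c,y}\le\sigma_y$ for all $c$. A point $x$ contributes at most $2\mu(x)\ell(x)$ to $\int_u^v\sigma_y$, and contributes only if $u-1<d_y(x)\le v+1$. Hence

$$
\int_u^v\sigma_y(t)\,dt\le2n\delta\,\big(b_y(v+1)-b_y(u-1)\big).\tag{A2}
$$

**Lemma 3 (region growing).** *Let $A\ge0$, $N\ge2$ and $J=\lceil2n\log N\rceil$. If $b_y(A+3J)\le Nb_y(A)$, then some $t\in[A,A+3J]$ has $\sigma_y(t)\le2\delta\,b_y(t)$. All cuts chosen this way together cost each collective at most $2\delta$.*

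*Proof.* We have $(1+1/n)^J\ge e^{J/(2n)}\ge N$. So some $a=A+3j$ with $0\le j<J$ satisfies $b_y(a+3)\le(1+1/n)b_y(a)$. By (A2), $\int_{a+1}^{a+2}\sigma_y\le2\delta b_y(a)$, which gives a suitable $t\in[a+1,a+2]$. The cut removes $\nu$-mass $b_y(t)$ from $U$, and these masses sum to at most $1$. ∎

**Random trials.** A *trial* is specified by a label $y$, a bounded measurable set $G\subset[0,\infty)$, and a rate $\beta\in(0,1]$. Let $T$ be the first point of a fresh Poisson process of rate $\beta$ on $G$. If it exists, the trial is a *hit* and we make the cut $(y,T)$. Otherwise it is a *miss*, we set $T=\infty$, and nothing changes. A miss has probability $e^{-\beta|G|}$.

For a fixed collective $c$, write $z=z_{c,y}$ with $z(\infty)=0$, and set

$$
Z=z(T),\qquad W=\int_{G\cap[0,T]}z(t)\,dt .
$$

Thus $Z$ is the cost of the trial.

**Lemma 4.** *Consider an adaptive, almost surely finite sequence of trials with a common rate $\beta$.*

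*(i) The sum of $W$ over the hits is at most $\delta$.*

*(ii) $\mathbb E\sum Z=\beta\,\mathbb E\sum W$.*

*(iii) If $s>0$ and $\sigma_y\le s$ on $G$ in every trial, then*

$$
\Pr\Big[\sum Z>10\delta\ \text{ and }\ \sum W\le3\delta\Big]\le(\beta/e)^{\delta/s}.
$$

*Proof.* (i) A pair contributes at most $\mu(x)\ell_c(x)$ to $W$. If it contributes in a hit, then one of its points is labeled, so it never contributes again. The total is at most $\mathbb E_\mu\ell_c\le\delta$.

(ii) Conditionally on the past, both $\mathbb EZ$ and $\beta\,\mathbb EW$ equal $\int_G\beta z(t)e^{-\beta|G\cap[0,t]|}\,dt$. Sum over the trials.

(iii) Let $\lambda=\log(e/\beta)/s$. By convexity, $\beta(e^{\lambda z}-1)\le ez/s$ for $0\le z\le s$. Put $I(t)=\int_{G\cap[0,t]}\beta e^{\lambda z(u)}\,du$. Conditionally on the past,

$$
\mathbb E\,e^{\lambda Z-eW/s}\le\int_G\beta e^{\lambda z(t)}e^{-I(t)}\,dt+e^{-I(\infty)}=1 .
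$$

The running product of these factors is a nonnegative supermartingale, so its final value has mean at most $1$. Markov's inequality bounds the probability in question by

$$
\exp\Big(\frac\delta s\big(3e-10\log(e/\beta)\big)\Big).
$$

This is at most $(\beta/e)^{\delta/s}$, because $3e<9\le9\log(e/\beta)$. ∎

**Sweeps.** Put $L=2\log(16k)$ and $\pi=1/(16k)$. A *sweep* visits the labels in a fixed order. For each label it chooses $G\subset[0,L]$ of measure exactly $L/2$, and repeats trials of rate $1$ until one hits. Since $\min_yd_y=0$, a sweep labels every remaining point.

Each trial misses with conditional probability exactly $\pi$. Thus, given the state at the start of the sweep, the numbers $F_y$ of misses are independent, with $\Pr[F_y=i]=(1-\pi)\pi^i$.

Fix $c$. Let $v_y$ be the sum of $\mu(x)\ell_c(x)$ over the points $x$ that are unlabeled at the start of the sweep and satisfy $\ell_c(x)\le1$ and $d_y(x)\le L+1$. Every trial for label $y$ has $W\le v_y$. By Lemma 4(i) and the two assumptions of the theorem,

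$$
\sum_{\text{sweep}}W\le\delta+\sum_yF_yv_y,\qquad\sum_yv_y\le k\delta.\tag{A3}
$$

We now prove the theorem in three steps.

*First step: the weighted metric.* Run one sweep with $G=[0,L/2]$. By Lemma 4(ii) and (A3), its expected cost to each collective is at most

$$
\delta+\frac{\pi}{1-\pi}k\delta\le2\delta .
$$

By (A1), $\mathbb E[1-S_{\mathrm w}(f)]\le3\delta$, so some outcome is as required. The largest radius involved is $L+1\lesssim\log k$.

*Second step: the egalitarian metric when $k\le\log_nM$.* Let $J=\lceil2n\log k\rceil$, so that $3J\lesssim\Phi_{\min}(k)$. While $U\neq\emptyset$, consider the labels $y$ for which $d_y$ vanishes somewhere on $U$. Summing over these labels,

$$
\sum_yb_y(3J)\le k\,\nu(U)\le k\sum_yb_y(0).
$$

One of them therefore satisfies the hypothesis of Lemma 3 with $A=0$ and $N=k$. Make the resulting cut, which labels at least one point, and repeat. By (A1), the final labeling has $S_{\min}(f)\ge1-3\delta$.

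*Third step: the egalitarian metric when $k>\log_nM$.* We remove heavy balls by region growing, and cut the others at random. The heavy balls are few, so their radii stay small. The remaining balls have light shells, so the costs concentrate. Set

$$
H=\log(16M),\qquad N=\frac{2H}{\log n},\qquad J=\lceil2n\log N\rceil,
$$

$$
L'=2n\big(\log(16N)+4\big),\qquad A_2=L+1,\qquad A_1=A_2+L'+1 .
$$

Since $2\le n\le M$, we have $2\le N\le10\log_nM$. Hence

$$
A_1+3J\lesssim\log k+n\log(1+\log_nM)=\Phi_{\min}(k).
$$

**Phase 1 (heavy balls).** While some $y$ has $b_y(A_1)>1/N$, make the cut given by Lemma 3 with $A=A_1$. The lemma applies because $b_y\le1$. This phase makes at most $N$ cuts and costs each collective at most $2\delta$. Afterwards $b_y(A_1)\le1/N$ for all $y$.

**Phase 2 (medium balls).** While some $y$ has $b_y(A_2)>1/(nH)$, run a trial for $y$ with

$$
\beta=n^{-1/2},\qquad G=\{t\in[A_2,A_2+L']:\sigma_y(t)\le\delta/N\}.
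$$

By (A2), the integral of $\sigma_y$ over $[A_2,A_2+L']$ is at most $2n\delta/N$. Thus $|G|\ge L'-2n\ge L'/2$.

Each hit removes $\nu$-mass greater than $1/(nH)$, and a trial is run only if more than that much remains. So the phase ends almost surely, and the first miss, if there is one, occurs within the first $nH$ trials. The probability of any miss is at most

$$
nH\,e^{-\sqrt n(\log(16N)+4)}\le\frac{nH}{16N}e^{-4\sqrt n}=\frac{n\log n}{32}e^{-4\sqrt n}\le\frac1{16}.
$$

If there is no miss, then $\sum W\le\delta$ by Lemma 4(i). Apply Lemma 4(iii) with $s=\delta/N$. For each $c$, the probability that there is no miss and this phase costs more than $10\delta$ is at most $n^{-N/2}=e^{-H}$.

**Phase 3 (light balls).** Now $b_y(L+1)\le1/(nH)$ for all $y$. By (A2), $\int_0^L\sigma_y\le2\delta/H$. The part of $[0,L]$ on which $\sigma_y>\delta/H$ therefore has measure at most $2\le L/2$. Run a sweep in which each $G$ is the leftmost portion, of measure $L/2$, of $\{t\in[0,L]:\sigma_y(t)\le\delta/H\}$.

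Fix $c$ and condition on the state at the start of the sweep. At that time $v_y\le n\delta\,b_y(L+1)\le\delta/H$. So the numbers $u_y=Hv_y/\delta$ lie in $[0,1]$, and $\sum_yu_y\le kH$ by (A3). For $0\le u\le1$,

$$
\mathbb E\,e^{uF_y}=1+\frac{\pi(e^u-1)}{1-\pi e^u}\le e^{4\pi u}.
$$

Consequently,

$$
\Pr\Big[\sum_yF_yv_y>2\delta\Big]\le e^{4\pi kH-2H}\le e^{-H}.
$$

Outside this event, (A3) gives $\sum W\le3\delta$. By Lemma 4(iii) with $\beta=1$ and $s=\delta/H$, the sweep costs $c$ more than $10\delta$ with total probability at most $2e^{-H}$.

A union bound over all these events and all collectives gives probability at most $1/16+3Me^{-H}=1/4$. Otherwise, (A1) yields

$$
1-S_c(f)\le\delta+2\delta+10\delta+10\delta=23\delta\qquad\text{for every }c .
$$

This proves Theorem 3. ∎

When $M\ge1/\delta$ we have $\ell\equiv1$, so no choice in the construction depends on the maps $g_c$. Applied below with $\delta/23$, this gives the claim at the end of Section 3.

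### A.3 The Hard Instances

We use the following standard fact. There is an absolute $\gamma\in(0,1]$ such that, for every $k\ge2$, some simple graph on $[k]$ has maximum degree at most $4$ and at least $\gamma\min\{|B|,k-|B|\}$ edges leaving each vertex set $B$. For large even $k$, random cubic graphs have this property [6]. For large odd $k$, attach a pendant vertex to such a graph. For the finitely many remaining $k$, use a path.

Set

$$
\phi=\frac\gamma{12},\qquad\delta_0=\frac\phi{64},\qquad r=\frac\tau\delta .
$$

**Lemma 5.** *Let $\delta\le\delta_0$ and $2\le K_1\le K$, and suppose $r\Phi_\bullet(K_1)\le1/K_1$. There is a $\tau$-sensitive instance with idempotent maps and $\max_yP_0(y)\le2/K_1$ that has the following property. For equal masses, every classifier $m$ with $S_\bullet(m)\ge1-\delta$ has a label $y$ such that*

$$
\sum_{x\in X_0:\,m(x)=y}\mu(x)\Delta_y(x)\gtrsim r\,\Phi_\bullet(K_1).
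$$

*Proof.* *First step: the construction.* Put $q=4\delta/\phi\le1/16$ and $u=\tau/(2q)=\phi r/8$. We will choose integers $2\le k\le K_1$ and $2\le p\le1/(2q)$ in the third step.

Take a graph on $[k]$ as above. Its edge set $E$ satisfies $k-1\le|E|\le2k$. Call its vertices *hubs*, and replace each edge by a path of $p$ *links*, numbered from one end. Let $X_0$ be the resulting vertex set, with its graph distance. Give each interior vertex mass $q/|E|$. These masses sum to $(p-1)q\le1/2$. Divide the rest equally among the hubs, so that each has mass at least $1/(2k)$.

Put $\rho=1+\lfloor\log_5(k/2)\rfloor$ and $D=up\rho$. Since $\frac13\log k\le\rho\le2\log k$,

$$
\frac{\phi}{24}\,rp\log k\le D\le\frac1{48}\,rp\log k.\tag{A4}
$$

Our choices will ensure $D\le1/K_1$. Define

$$
\psi_y(x)=u\max\{0,\ p\rho-\operatorname{dist}(x,y)\}\quad(y\le k),\qquad\psi_y(x)=0\quad(k<y\le K_1),
$$

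and

$$
\eta_y(x)=\frac1{K_1}+\psi_y(x)-\frac1{K_1}\sum_{z\le K_1}\psi_z(x)\quad(y\le K_1),\qquad\eta_y(x)=0\quad(y>K_1).
$$

As $0\le\psi_y\le D\le1/K_1$, this is a probability vector with entries at most $2/K_1$. Each $\eta_y$ changes by at most $2u$ along a link.

For $\omega\in[p]^E$, define a map $g_\omega$ as follows. On the path of each edge $e$, it sends one interior endpoint of link $\omega_e$ to the other endpoint of that link. It fixes all other points. Only one point per path moves and no hub moves, so $g_\omega$ is idempotent. It moves mass $q$, so its sensitivity is at most $2uq=\tau$.

*Second step: a dichotomy.* Fix a classifier $m$. We show that one of the following holds:

- **(a)** some label $y$ has $\sum_{x:m(x)=y}\mu(x)\Delta_y(x)\ge D/8$;
- **(b)** at least $\phi|E|$ paths contain a link whose endpoints receive different labels.

For any label $y$, at most $k/2$ hubs $v$ have $\Delta_y(v)<D$. To see this, note that $\psi_v(v)=D$. If $y\le k$, then $\psi_y(v)=0$ unless $v$ is within $\rho-1$ original edges of $y$, and there are at most $5^{\rho-1}\le k/2$ such hubs. If $k<y\le K_1$, then $\psi_y(v)=0$ always. If $y>K_1$, then $\Delta_y(v)\ge1/K_1\ge D$.

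Suppose some label is assigned to at least $3k/4$ hubs. At least $k/4$ of these have gap at least $D$, and each has mass at least $1/(2k)$. This gives (a).

Otherwise each label class $B$ of hubs has $|B|<3k/4$, so at least $\gamma|B|/3$ original edges leave it. At least $\gamma k/6\ge\phi|E|$ edges then join hubs with different labels. This gives (b).

*Third step: the collectives.* We give two instances. In each, (b) implies $1-S_\bullet\ge4\delta/3$, so a successful classifier satisfies (a).

**Instance I (both metrics).** Take $k=K_1$ and $p=2$. By (A4), $D\asymp r\log K_1$ and $D\le r\log K_1\le1/K_1$. Give $\lfloor M/2\rfloor$ collectives the map with $\omega\equiv1$, and give the others the map with $\omega\equiv2$.

Under (b), the failure probabilities of these two maps sum to at least $\phi q=4\delta$. Each map belongs to at least a third of the collectives. Hence $1-S_{\min}\ge1-S_{\mathrm w}\ge4\delta/3$.

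**Instance II (egalitarian metric).** Take

$$
\kappa=\min\{K_1,\log_nM\}\ge1,\qquad k=\max\{2,\lfloor\kappa/2\rfloor\},\qquad p=\min\{M,\lfloor1/(2q)\rfloor\}.
$$

Then $p\ge2$, $\phi n/16\le p\le n$, $k\le K_1$, and $k\le1+\kappa\le2k+3\le k^3$. By (A4), $D\asymp rn\log(1+\kappa)$ and $D\le r\Phi_{\min}(K_1)\le1/K_1$.

If $k=2$, then $|E|=1\le\kappa$. Otherwise $|E|\le2k\le\kappa$. In both cases $p^{|E|}\le n^{\kappa}\le M$. We can therefore assign maps to the collectives so that every $g_\omega$ occurs.

Under (b), some $\omega$ selects a link with differently labeled endpoints on at least $\phi|E|$ paths. The collective with that map fails with probability at least $\phi q=4\delta$.

Instance I proves the lemma for $S_{\mathrm w}$. For $S_{\min}$, use the instance that corresponds to the larger term of $\Phi_{\min}(K_1)=\log K_1+n\log(1+\kappa)$. ∎

**Lemma 6.** *There is an instance with sensitivity $0$, idempotent maps and uniform labels that has the following property. If $\bar\alpha\le1/2$ and $\bar\alpha\max_yQ(y)\le\varepsilon/2$, then some $\varepsilon$-suboptimal classifier has $S_c\le1/2$ for all $c$.*

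*Proof.* Let $X_0=\{x_0,x_1\}$ with $\mu$ uniform, $\eta_y\equiv1/K$, and $g_c\equiv x_0$. Since $P(x_1)\ge1/4$, any two conditional label probabilities at $x_1$ differ by at most $4\bar\alpha\max_yQ(y)\le2\varepsilon$. Equalizing the two largest moves the distribution by at most $\varepsilon$ and makes both of them modes. One of these labels differs from the Bayes label chosen at $x_0$. Choose it at $x_1$. ∎

### A.4 Proofs of Theorems 1 and 2

Write $\Phi=\Phi_\bullet$. The function $\Phi$ is increasing, and $\Phi(k+1)\le2\Phi(k)$ for $k\ge2$.

Let $\Phi'$ be defined by (2) with $\delta/23$ in place of $\delta$. This replaces $n$ by a number in $[n,23n]$, so $\Phi'\le23\Phi$. Put $C_1=46\cdot23\,C_0$.

The functions $d_y=\Delta_y/(46r)$ satisfy $\mathbb E_\mu\ell_c\le2\tau/(46r)=\delta/23$. Apply Theorem 3 with $\delta/23$ and $k=K$, for which its second assumption is automatic. We obtain

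$$
\text{a labeling }f\text{ with }S_\bullet(f)\ge1-\delta\text{ and gap at most }C_1r\Phi(K).\tag{A5}
$$

**Proof of Theorem 1.** Let

$$
R=\max_{2\le k\le K}\min\{r\Phi(k),1/k\},
$$

and let $k_\circ$ be the largest $k\in\{2,\dots,K\}$ with $r\Phi(k)\le1/k$. If there is no such $k$, then $R=1/2$. Otherwise

$$
r\Phi(k_\circ)\le R\le2r\Phi(k_\circ),
$$

because any $k$ with $k_\circ<k\le K$ has $1/k\le1/(k_\circ+1)<r\Phi(k_\circ+1)\le2r\Phi(k_\circ)$.

*First step: the upper bound.* If $k_\circ$ does not exist, the bound is trivial, since the critical mass is at most $1$. Otherwise we find $f$ with $S_\bullet(f)\ge1-\delta$ and gap at most $D=6C_1R$. If $k_\circ=K$, this follows from (A5).

If $k_\circ<K$, put $k=k_\circ+1$ and $\theta=C_1r\Phi(k)$, so that $2/k\le\theta\le2C_1R$. Add an auxiliary label $0$ with the constant score $\eta_0\equiv2\theta$, and define

$$
d_y(x)=\frac{\max_{0\le z\le K}\eta_z(x)-\eta_y(x)}{46r},\qquad0\le y\le K .
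$$

Again $\mathbb E_\mu\ell_c\le\delta/23$. If $d_y(x)\le C_0\Phi'(k)$, then the numerator is at most $\theta$, so $\eta_y(x)\ge\theta$. This holds for at most $1/\theta+1\le k$ labels. Theorem 3 therefore applies with $\delta/23$ and $k$.

Where it assigns a real label, that label has gap at most $\theta$. Where it assigns $0$, all real labels have probability at most $3\theta$, and hence gap at most $3\theta$. Replace $0$ by label $1$ everywhere. Merging two labels cannot decrease any $S_c$, so this gives the required $f$.

Under (3), for $x\in X_0$ and $y\ne f(x)$,

$$
P(f(x)\mid x)-P(y\mid x)\ge\bar\alpha-(1-\bar\alpha)D\ge\bar\alpha-D.\tag{A6}
$$

If $\bar\alpha>D+2\varepsilon$, Lemma 1 forces $m=f$ on $X_0$. Thus $\alpha^{\mathrm{FL}}_\bullet\lesssim\varepsilon+R$.

*Second step: the lower bound.* If $k_\circ$ does not exist, decrease $\tau$ until $r\Phi(2)=1/2$. This shrinks the class of instances and leaves $R=1/2$. So we may assume that $k_\circ$ exists.

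Use Lemma 5 with $K_1=k_\circ$ and equal masses. A Bayes classifier is $\varepsilon$-suboptimal, so successful strategies must succeed against it. By Lemmas 2 and 5, they require

$$
(1-\bar\alpha)R\lesssim\bar\alpha\max_yQ(y)\le\bar\alpha .
$$

Either $\bar\alpha>1/2\ge R$, or this inequality gives $\bar\alpha\gtrsim R$. Lemma 6 gives another instance that requires $\bar\alpha\ge\varepsilon/2$. The larger of the two bounds is $\gtrsim\varepsilon+R$. ∎

**Proof of Theorem 2.** *First step: the upper bound.* Take $f$ from (A5) and let $D=C_1r\Phi(K)$. Under (4), each $x\in X_0$ has $P(x)\le\mu(x)$. For $y\ne f(x)$,

$$
P(x,f(x))-P(x,y)\ge\mu(x)\Big(\eta_{f(x)}(x)-(1-\bar\alpha)\max_z\eta_z(x)\Big)\ge\mu(x)\Big(\frac{\bar\alpha}K-D\Big).
$$

If $\bar\alpha>K(D+2\varepsilon)$, Lemma 1 forces $m=f$ on $X_0$. The critical mass is also at most $1$.

*Second step: the lower bound.* Decrease $\tau$, if necessary, just enough that $r\Phi(K)\le1/K$. This does not change $\min\{1,Kr\Phi(K)\}$. Use Lemma 5 with $K_1=K$.

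Feature-only strategies preserve the label marginal, so $Q(y)=P_0(y)\le2/K$. Lemma 2 shows that success requires $(1-\bar\alpha)r\Phi(K)\lesssim\bar\alpha/K$. Hence $\bar\alpha\gtrsim\min\{1,Kr\Phi(K)\}$.

In the instance of Lemma 6 we have $Q(y)=1/K$, so success requires $\bar\alpha\ge\min\{1,K\varepsilon\}/2$. Taking the larger bound completes the proof. ∎

### A.5 Corollaries and Word Deletions

**Proof of Corollary 1.** Suppose such a $C>0$ exists. Take $\delta=\delta_0$ and $\alpha_1=\alpha_2=C\tau/\delta$. Then total mass $2C\tau/\delta$ achieves $S_{\mathrm w}\ge1-\delta$. For each $K$ and all sufficiently small $\tau$, the equal-mass lower bound of Theorem 1 gives $2C\gtrsim\log K$. This fails for large $K$. ∎

**Proof of Corollary 2.** At $x\in X_0\setminus X^*$, planters contribute no data, and erasers supply a fraction $\bar\alpha/(1-\alpha')\ge\bar\alpha$ of the mass. The argument of (A6) gives $m(x)=f(x)$ there. This proves the first inequality.

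If $P(x)>0$ and $m(x)\ne y_j^*$, then Lemma 1 gives $P(y_j^*\mid x)\le1/2+\varepsilon$. Therefore

$$
\alpha_jP_j(x,y_j^*)\le\frac{1+2\varepsilon}{1-2\varepsilon}\sum_{y\ne y_j^*}P(x,y).
$$

Sum over such $x\in X_j^*$. The left side becomes $\alpha_j(1-S_j)$. Erasers do not move features, so all non-planters together put mass at most $(1-\alpha')\xi_j$ on $X_j^*$. Planters with other targets put mass at most $\xi(\alpha'-\alpha_j-\beta_j)$ there. ∎

**Realization by word deletions.** The instance of Lemma 6 is the deletion of a single word. For Lemma 5, build the instance with $\tau/2$ in place of $\tau$, and take the vocabulary $V=X_0\sqcup([M]\times X_0)$. Represent $x$ by the record

$$
\hat x=\{x\}\cup\{(c,g_c(x)):c\in[M]\}.
$$

Give it label law $\eta(x)$ and mass $(1-\zeta)\mu(x)$, where $\zeta=\min\{\tau/2,1/10\}$. Collective $c$ deletes all words outside $\{c\}\times X_0$. Spread the remaining mass $\zeta$ evenly over the records $\{(c,z)\}$, with label law $\eta(z)$, and the empty record, with the label law of any hub. The support is closed under the deletions, the sensitivity is at most $\tau/2+\zeta\le\tau$, and all label probabilities are at most $2/K_1$.

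Given a classifier $\hat m$, put $m(x)=\hat m(\hat x)$. Each fixed point $z$ of $g_c$ weighs at least as much as the rest of its fiber $g_c^{-1}(z)$. Indeed, an interior point receives at most one point of equal mass, and a hub receives mass at most $4q/|E|\le8q/k\le1/(2k)$.

If $\hat m(\{(c,z)\})=m(z)$, the same points of the fiber fail under $m$ and $\hat m$. Otherwise $\hat z$ itself fails. Thus $1-S_c(\hat m)\ge0.9\,(1-S_c(m))$.

Alternative (b) for $m$ now implies $1-S_\bullet(\hat m)\ge1.2\,\delta$. Alternative (a) transfers to $\hat m$ with a factor $0.9$. So Lemma 5, and with it the lower bounds of Theorems 1 and 2, holds for word deletions. ∎
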